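# THE FREQUENCY OF SUCCESS OF THE KORT–BERTSEKAS METHOD ON NONCONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We apply the multiplier method of Kort and Bertsekas to nonconvex programs with inequality constraints and ask what fraction of its iterates lie near the solution set. The objective is coercive, the optimal value can be approached from strictly feasible points, and every subproblem is solved globally. Suppose that some point of less than optimal cost strictly satisfies all active constraints, and that the penalty parameter decreases to zero more slowly than doubly exponentially. For the quadratic-reciprocal penalty the fraction is then at most 1/3, whatever the data and the starting multipliers, and it is exactly 1/3 when there is one constraint. For penalties with power tails we find the exact worst case in terms of a fractional covering number. Among penalties of at most exponential growth we characterize those for which the fraction is always one. Finally, for the quadratic-reciprocal penalty with a small constant parameter, no algorithm can distinguish the fractions 0 and 1/3, even on polynomial programs in one variable.

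## I. Introduction

Since the paper of Kort and Bertsekas [1], smooth penalties weighted by multipliers have been a standard tool for the problem

$$\text{minimize } f(x)\quad\text{subject to } g_i(x)\le 0,\quad i=1,\dots,m,\qquad x\in R^n. \tag{1}$$

Given multipliers $\lambda_i^k>0$ and a parameter $\varepsilon_k>0$, one finds a minimizer $x^k$ of

$$L_k(x)=f(x)+\varepsilon_k\sum_{i=1}^m\lambda_i^k\,\phi[g_i(x)/\varepsilon_k] \tag{2}$$

and sets

$$\lambda_i^{k+1}=\lambda_i^k\,\phi'[g_i(x^k)/\varepsilon_k]. \tag{3}$$

Three penalties are proposed in [1]. The first, called quadratic-reciprocal, is the one used in the experiments there:

$$\phi(t)=t+t^2\ \ (t\ge0),\qquad \phi(t)=t/(1-t)\ \ (t<0), \tag{4}$$

$$\phi(t)=t+3t^2/4\ \ (t\ge0),\qquad \phi(t)=(1-t/2)^{-2}-1\ \ (t<0), \tag{5}$$

$$\phi(t)=e^t-1. \tag{6}$$

The convex case has an extensive theory [1], [2], [3]. For nonconvex problems it is suggested in [1] that the parameter may have to lie below a threshold, and local results of this kind are known [4]. Convergence to global solutions has been obtained by making assumptions on the generated sequences or by modifying the updates [5], [6]. The unifying theorem of [7], for example, assumes that the infeasibility tends to zero.

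Obstacles are also known. Global saddle points of (2) require additional hypotheses [8], and bounded multipliers and penalties require an optimal dual solution [9]. Safeguards on the multipliers are used in practice [10], and an oscillating example for the unsafeguarded quadratic method appears in [11]. These works concern whether a method converges. We know of no earlier estimate of how often the unmodified method is right when it does not.

That question has a precise answer. Call problem (1) *screened* if some point whose cost is below the optimal value strictly satisfies every constraint that is active at some solution. Such a point is excluded by inactive constraints alone. This cannot happen in a convex program, but it is compatible with all the usual regularity conditions at a solution.

With penalty (4), a visit to the solution multiplies each inactive multiplier by a factor of order $\varepsilon^2$, while a violation multiplies it by a factor of order $1/\varepsilon$. One may therefore guess that on a screened problem each visit must be paid for by two violations. We prove this under the assumptions of Section II, which include global minimization of (2), when $\varepsilon_k\downarrow0$ and $\log\log(1/\varepsilon_k)=o(k)$. At most one third of the iterates approach the solution set, and exactly one third do when $m=1$. For penalty (5) the constant is one fourth. With two constraints it can happen that no limit point is feasible, although the ordinary penalty method, with frozen multipliers, converges.

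Section II bounds the number of unsuccessful iterations from both sides. Section III derives the frequencies, shows that they are sharp, and characterizes the penalties with frequency one. Section IV gives an exactly solvable example and the undecidability result. The idea of counting errors through the rises and falls of a multiplicative weight is borrowed from Littlestone [12] and Clarkson [13]. The game in Section IV is a form of Conway's FRACTRAN [14].

## II. The Basic Estimates

Let $f^*$ and $X^*$ be the optimal value and the solution set of (1). We assume throughout:

(A1) $f$ and the $g_i$ are continuous, and $f(x)\to\infty$ as $|x|\to\infty$.

(A2) There are points with $g_i(x)<0$ for all $i$, and the infimum of $f$ over them is $f^*$.

The penalty has the five properties required in [1]:

$$\phi''>0,\quad \phi(0)=0,\quad \phi'(0)=1,\quad \phi(-\infty)=-1,\quad \phi'(+\infty)=\infty .$$

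We also assume throughout that it has at most exponential growth, in the sense that $\limsup_{t\to\infty}\phi'(t)/\phi(t)<\infty$. Penalties (4)–(6) qualify.

**Algorithm:**

*Step 1:* Choose $\lambda^0>0$ and $\varepsilon_0\ge\varepsilon_1\ge\dots>0$. Set $k=0$.

*Step 2:* Let $x^k$ be any global minimizer of (2).

*Step 3:* Compute $\lambda^{k+1}$ from (3), increase $k$ by one, and go to Step 2.

Since $\phi>-1$, Step 2 is possible by (A1). Any sequence so generated is called a *run*.

Write $\Phi=\phi+1>0$. The derivative $\phi'$ is positive and tends to zero at $-\infty$. Convexity gives, for $t>0$,

$$t\phi'(t)\le\Phi(2t),\qquad \Phi(t)\le(1+t)\phi'(t),\qquad t\phi'(-t)\le1. \tag{7}$$

The rise and fall of a multiplier are measured by

$$U(t)=\log\phi'(t),\qquad D(t)=-\log\phi'(-t),\qquad t>0.$$

Both functions are positive and increasing. For $a,b>0$ put

$$r(\varepsilon;a,b)=\frac{D(a/\varepsilon)}{D(a/\varepsilon)+U(b/\varepsilon)}. \tag{8}$$

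The set $\Omega=\{x: f(x)\le f^*+1\}$ is compact. Fix $A,B>0$ with $-A\le g_i\le B$ on $\Omega$ for all $i$, and let $\Delta=f^*+1-\min f$.

We first show that late iterates never cost much more than $f^*$. The multipliers are not assumed to be bounded.

**Lemma 1:** There is a constant $C$, and for each $\eta\in(0,1]$ a number $\varepsilon(\eta)>0$, such that every run with $\lim\varepsilon_k<\varepsilon(\eta)$ satisfies, for all large $k$,

$$\varepsilon_k\sum_i\lambda_i^k\le C,\qquad f(x^k)+\varepsilon_k\sum_i\lambda_i^k\Phi[g_i(x^k)/\varepsilon_k]\le f^*+\eta. \tag{9}$$

In particular $x^k\in\Omega$ for all large $k$.

**Proof:** Let $S_k=\varepsilon_k\sum_i\lambda_i^k$ and $T_k=\varepsilon_k\sum_i\lambda_i^k\Phi[g_i(x^k)/\varepsilon_k]$. Adding $S_k$ to the inequality $L_k(x^k)\le L_k(y)$ gives, for every $y$,

$$f(x^k)+T_k\le f(y)+\varepsilon_k\sum_i\lambda_i^k\Phi[g_i(y)/\varepsilon_k]. \tag{10}$$

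By (A2) there are $y$ and $\alpha>0$ with $f(y)\le f^*+\eta/2$ and $g_i(y)\le-\alpha$ for all $i$. Thus

$$f(x^k)+T_k\le f^*+\eta/2+S_k\Phi(-\alpha/\varepsilon_k). \tag{11}$$

There is a constant $K>0$ with $\phi'\le\frac14+K\Phi$ on $R$. Indeed $\phi'\le\frac14$ near $-\infty$, and $\phi'/\Phi$ is bounded on every right half-line. Set $C=3K\Delta$. Choose $\varepsilon(\eta)$ so that $K\Phi(-\alpha/\varepsilon)\le\frac14$ and $C\Phi(-\alpha/\varepsilon)\le\eta/2$ for $\varepsilon<\varepsilon(\eta)$.

Since $\varepsilon_{k+1}\le\varepsilon_k$, relations (3) and (11) yield, for large $k$,

$$S_{k+1}\le \tfrac14S_k+KT_k\le\tfrac12S_k+K\Delta .$$

Hence $\limsup S_k\le2K\Delta<C$. The second inequality of (9) now follows from (11). Q.E.D.

When $\varepsilon_k\downarrow0$, the lemma shows that every feasible limit point is a global solution. The next lemma converts weighted counts into ordinary counts.

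**Lemma 2:** Let $W_k>0$ be nondecreasing for $k\ge k_0$, let $\xi_k$ be real numbers, and put $R_N=\sum_{k=k_0}^NW_k\xi_k$. Suppose that $R_N\le K_1+K_2W_N$ whenever $\xi_N>0$, where $K_1,K_2\ge0$. Then for all $N\ge k_0$

$$\sum_{k=k_0}^N\xi_k\le K_1/W_{k_0}+K_2\,[1+\log(W_N/W_{k_0})].$$

**Proof:** If $\xi_N\le0$ then $R_N\le R_{N-1}$, where $R_{k_0-1}=0$. So the assumed bound holds for every $N$, by induction. Summation by parts gives

$$\sum_{k=k_0}^N\xi_k=\frac{R_N}{W_N}+\sum_{k=k_0}^{N-1}R_k\Big(\frac1{W_k}-\frac1{W_{k+1}}\Big)\le\frac{K_1}{W_{k_0}}+K_2+K_2\sum_{k=k_0}^{N-1}\Big(1-\frac{W_k}{W_{k+1}}\Big).$$

Now use $1-u\le-\log u$. Q.E.D.

Given $\delta>0$, call iteration $k$ a *hit* if $\mathrm{dist}(x^k,X^*)<\delta$, and a *miss* otherwise. Let $M_\delta(N)$ be the number of misses with $k<N$. Constants implied by $O(\cdot)$ may depend on the run and on $\delta$, but not on $N$.

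A *rival* is a point $x\notin X^*$ with $f(x)\le f^*$. Every rival violates some constraint. Define the *covering number* of the problem by

$$\tau=\min\Big\{\sum_iw_i:\ w\ge0,\ \sum_{i:\,g_i(x)>0}w_i\ge1\ \text{ for every rival }x\Big\}. \tag{12}$$

This is a finite linear program. If there are rivals, $\tau$ is a rational number in $[1,m]$. If some $d$ of the constraints exclude all rivals, then $\tau\le d$.

**Proposition 1:** For each $\delta>0$ there are $b,\bar\varepsilon>0$ such that every run with $\lim\varepsilon_k<\bar\varepsilon$ satisfies

$$M_\delta(N)\le\tau\sum_{k<N}r(\varepsilon_k;A,b)+O(1).$$

**Proof:** Let $w$ solve (12). There is $b\in(0,1]$ such that

$$f(x)\le f^*+b\ \text{ and }\ \mathrm{dist}(x,X^*)\ge\delta\quad\text{imply}\quad\sum_{i:\,g_i(x)>2b}w_i\ge1. \tag{13}$$

Otherwise a sequence of counterexamples with $b\to0$ would have a subsequence converging to a rival. Each constraint violated at that rival would eventually exceed $2b$ along the subsequence, contradicting (12).

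Take $\bar\varepsilon=\varepsilon(b)$, and let (9) hold with $\eta=b$ for $k\ge k_0$. Fix $i$. Let $\chi_k=1$ if $g_i(x^k)>2b$, and $\chi_k=0$ otherwise. Put

$$U_k=U(b/\varepsilon_k),\quad D_k=D(A/\varepsilon_k),\quad W_k=U_k+D_k,\quad \xi_k=\chi_k-r(\varepsilon_k;A,b).$$

For $k\ge k_0$ we have $g_i(x^k)\ge-A$, so (3) gives

$$\log\lambda_i^{k+1}-\log\lambda_i^k\ge W_k\chi_k-D_k=W_k\xi_k .$$

Suppose $\xi_N>0$, so that $\chi_N=1$. By (7) and (9),

$$b\,\lambda_i^N e^{U_N}\le\varepsilon_N\lambda_i^N\Phi(2b/\varepsilon_N)\le\Delta. \tag{14}$$

Consequently

$$R_N=R_{N-1}+U_N\le\log(\lambda_i^N/\lambda_i^{k_0})+U_N\le\log[\Delta/(b\lambda_i^{k_0})].$$

Lemma 2 with $K_2=0$ shows that $g_i(x^k)>2b$ for at most $\sum_{k<N}r(\varepsilon_k;A,b)+O(1)$ indices $k<N$. Multiply this bound by $w_i$ and sum over $i$. By (13), each miss with $k\ge k_0$ is counted with total weight at least one. Q.E.D.

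For the opposite estimate let $J$ be the set of indices $j$ with $g_j<0$ on all of $X^*$. Fix any $a>0$ such that $g_j<-a$ on $X^*$ for all $j\in J$.

**Proposition 2:** Let the problem be screened. There are $\bar\delta,\bar\varepsilon>0$ such that, for $\delta\le\bar\delta$, every run with $\lim\varepsilon_k<\bar\varepsilon$ satisfies

$$M_\delta(N)\ge\sum_{k<N}r(\varepsilon_k;a,B)-\log[D(a/\varepsilon_N)+U(B/\varepsilon_N)]-O(1).$$

**Proof:** There are a point $z$ and numbers $\alpha,\gamma>0$ with $f(z)=f^*-3\gamma$ and $g_i(z)\le-\alpha$ for $i\notin J$. Since $z$ is infeasible, $J$ is nonempty.

Choose $\bar\delta$ so that $\mathrm{dist}(x,X^*)<\bar\delta$ implies $f(x)\ge f^*-\gamma$ and $g_j(x)\le-a$ for $j\in J$. It suffices to treat $\delta=\bar\delta$. Choose $\bar\varepsilon\le\min\{1,\varepsilon(1)\}$ with $C\Phi(-\alpha/\bar\varepsilon)\le\gamma$. Let $k_0$ be such that, for $k\ge k_0$, we have $\varepsilon_k<\bar\varepsilon$ and (9) holds with $\eta=1$.

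This time let $\chi_k$ be the indicator of a hit, and put

$$U_k=U(B/\varepsilon_k),\quad D_k=D(a/\varepsilon_k),\quad W_k=U_k+D_k,\quad Y_k=\log\sum_{j\in J}\lambda_j^k .$$

At a hit $N\ge k_0$, inequality (10) with $y=z\in\Omega$ gives

$$f^*-\gamma\le (f^*-3\gamma)+\gamma+\varepsilon_N\Phi(B/\varepsilon_N)\,e^{Y_N}.$$

By (7), $\varepsilon_N\Phi(B/\varepsilon_N)\le(1+B)e^{U_N}$. Therefore

$$Y_N\ge\log[\gamma/(1+B)]-U_N\qquad\text{at every hit }N\ge k_0. \tag{15}$$

On the other hand, for $k\ge k_0$ the increment $Y_{k+1}-Y_k$ is at most $-D_k$ at a hit and at most $U_k$ at a miss. With $\xi_k=\chi_k-U_k/W_k$ this reads $Y_{k+1}-Y_k\le-W_k\xi_k$. If $\xi_N>0$ then $N$ is a hit, and (15) gives

$$R_N=R_{N-1}+D_N\le Y_{k_0}-Y_N+D_N\le W_N+O(1).$$

By Lemma 2 the number of hits with $k<N$ is at most $\sum_{k<N}U_k/W_k+\log W_N+O(1)$. Subtract this from $N$. Q.E.D.

In particular, consider a screened problem, a number $\delta\le\bar\delta$, and any sufficiently small constant parameter $\varepsilon$. For every $\lambda^0$,

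$$0<r(\varepsilon;a,B)\le\liminf_{N\to\infty}\frac{M_\delta(N)}N\le\limsup_{N\to\infty}\frac{M_\delta(N)}N\le\tau\, r(\varepsilon;A,b). \tag{16}$$

So on a screened problem there is no threshold below which the algorithm converges to the solution set. This does not conflict with the local theory, in which (2) is minimized only near the solution.

## III. The Frequency of Success

For a run with $\varepsilon_k\downarrow0$ define the lower and upper frequencies of success by

$$F_-=\lim_{\delta\downarrow0}\liminf_{N\to\infty}\Big(1-\frac{M_\delta(N)}N\Big),\qquad F_+=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\Big(1-\frac{M_\delta(N)}N\Big).$$

Call the parameter sequence *moderate* if $\varepsilon_k\downarrow0$ and $\log\log(1/\varepsilon_k)=o(k)$. Polynomial and geometric decrease are moderate, and so is $\varepsilon_k=1/k!$.

Say that $\phi$ has *power tails* if $U(t)/\log t\to p$ and $D(t)/\log t\to q$ as $t\to\infty$, where $0<p,q<\infty$. In that case put

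$$\rho=q/(p+q).$$

Penalty (4) has $(p,q)=(1,2)$, and penalty (5) has $(p,q)=(1,3)$.

**Proposition 3:** Let $\phi$ have power tails, let the problem be screened, and let $\{\varepsilon_k\}$ be moderate. Then every run satisfies

$$\max\{0,\,1-\tau\rho\}\le F_-\le F_+\le1-\rho .$$

If a single constraint excludes all rivals, as happens when $m=1$, then $F_-=F_+=p/(p+q)$. This value is $1/3$ for (4) and $1/4$ for (5).

**Proof:** For any $a,b>0$ we have $r(\varepsilon;a,b)\to\rho$ as $\varepsilon\to0$. Also $D(a/\varepsilon_N)+U(B/\varepsilon_N)$ is asymptotic to $(p+q)\log(1/\varepsilon_N)$, so its logarithm is $o(N)$. Divide the estimates of Propositions 1 and 2 by $N$. In the last assertion $\tau=1$. Q.E.D.

For a constant parameter and fixed $\delta\le\bar\delta$, (16) gives the same bounds up to an error that vanishes with $\varepsilon$, uniformly in $\lambda^0$.

The upper bound does need some restriction on $\{\varepsilon_k\}$. By (13) and (14), a late miss $N$ requires $U(b/\varepsilon_N)\le\sum_{k<N}D(A/\varepsilon_k)+O(1)$. This fails for large $N$ if $\varepsilon_k=\exp(-c^k)$ with $c>1+q/p$.

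We next show that the lower bound is the exact worst case for every possible value of $\tau$.

**Proposition 4:** For any integers $1\le s\le m$ there is a screened problem in $R^m$, with polynomial $f$, constraints $g_i(x)=x_i$, and $\tau=m/s$, that has the following property. For every penalty with power tails and every run with moderate parameters,

$$F_-=F_+=\max\{0,\,1-\tau\rho\}.$$

If moreover $\tau\rho>1$ and $\varepsilon_k=\varepsilon_0\beta^k$ with $0<\beta<1$, then no limit point of $\{x^k\}$ is feasible.

**Proof:** Put

$$\sigma(x)=\tfrac12\sum_i(x_i+1),\qquad P(x)=\sum_i(x_i^2-1)^2+\sigma(x)^2[\sigma(x)-s]^2,\qquad f=\Gamma P-\sigma .$$

The zeros of $P$ are the vectors in $\{-1,1\}^m$ with no positive entry or with exactly $s$ positive entries. Surround each by a cube of half-side $1/(2m)$. Outside the cubes $P/(1+|\sigma|)$ is bounded away from zero, so we may fix $\Gamma$ so large that $f>1$ there.

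The cube about $(-1,\dots,-1)$ is strictly feasible. On it $f\ge-\frac14$, and $f=0$ at its center. Each other cube violates exactly $s$ constraints and has $f=-s$ at its center. Thus $X^*$ lies in the first cube, (A1) and (A2) hold, and the problem is screened. The sets of constraints violated by rivals are exactly the $s$-element sets, so $\tau=m/s$.

The set $\Omega$ lies in the union of the cubes, where $\frac12\le|x_i|\le2$. Use the notation of the proof of Proposition 2, with $a=\frac14$ and $B=2$. Write $r_k=D_k/W_k$ and $Z_k=\sum_i\log\lambda_i^k$. For $k\ge k_0$ the increment of $Z_k$ is at most $-mD_k$ at a hit, and at most $sU_k-(m-s)D_k$ in any case. Hence

$$Z_{k+1}-Z_k\le sW_k(1-\tau r_k-\chi_k). \tag{17}$$

We now show that the multipliers stay balanced. If $\lambda_i^k>\lambda_j^k$ then $x_i^k\le x_j^k$, since $f$ is symmetric and otherwise exchanging the two coordinates would decrease $L_k$. So the ratio $\lambda_i^k/\lambda_j^k$ cannot increase while it exceeds one. It follows that for $k\ge k_0$

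$$\log(\lambda_i^{k+1}/\lambda_j^{k+1})\le\max\{\log(\lambda_i^k/\lambda_j^k),\ U(2/\varepsilon_k)+D(2/\varepsilon_k)\}.$$

The last expression is nondecreasing in $k$, and it is $O(W_k)$ because $\phi$ has power tails. Thus the numbers $\log\lambda_i^N$ differ from one another by $O(W_N)$. Together with (15), this gives a constant $K'$ such that

$$Z_N\ge-K'W_N\qquad\text{at every hit }N\ge k_0. \tag{18}$$

Apply Lemma 2 with $\xi_k=\chi_k-\max\{0,1-\tau r_k\}$. If $\xi_N>0$ then $N$ is a hit, and (17) and (18) give

$$R_N\le(Z_{k_0}-Z_N)/s+W_N=O(W_N).$$

The number of hits with $k<N$ is therefore at most $\sum_{k<N}\max\{0,1-\tau r_k\}+o(N)$. Since $r_k\to\rho$, we obtain $F_+\le\max\{0,1-\tau\rho\}$. Proposition 3 gives equality.

In the last assertion $W_k$ is asymptotic to a positive multiple of $k$. By (17), $Z_N\le-cN^2$ for some $c>0$ and all large $N$. By (18) there are only finitely many hits. A feasible limit point would be optimal by Lemma 1, and would therefore produce infinitely many hits. Q.E.D.

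For penalties (4) and (5) the last conclusion already holds with $m=2$ and $s=1$.

The loss can be avoided within the class of [1], without safeguards, by making the two tails sufficiently unequal.

**Proposition 5:** The equality $F_-=1$ holds for every problem satisfying (A1), (A2) and every run with $\varepsilon_k\downarrow0$ if and only if

$$\lim_{t\to\infty}D(at)/U(t)=0\qquad\text{for every }a>0. \tag{19}$$

**Proof:** Under (19) we have $r(\varepsilon;A,b)\to0$ as $\varepsilon\to0$, for all $A,b>0$. Proposition 1 then gives $M_\delta(N)=o(N)$ for each $\delta$.

If (19) fails, there are $a,\kappa>0$ and $t_l\uparrow\infty$ with $D(at_l)\ge\kappa U(t_l)$. Take the problem of Proposition 4 with $m=s=1$, and rewrite its constraint as $g(x)=1-e^{-cx}\le0$. For large $c$ we have $g<-a$ on $X^*$, and we may take $B=1$.

Let $\varepsilon_k$ run through the values $1/t_l$, repeating each so many times that $\log[D(a/\varepsilon_k)+U(1/\varepsilon_k)]=o(k)$. Then $r(\varepsilon_k;a,1)\ge\kappa/(1+\kappa)$ for all $k$. Proposition 2 gives $F_+\le1/(1+\kappa)<1$. Q.E.D.

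None of (4)–(6) satisfies (19). One penalty that does joins an exponential right branch to the left branch of (4):

$$\phi(t)=(e^{2t}-1)/2\ \ (t\ge0),\qquad\phi(t)=t/(1-t)\ \ (t<0). \tag{20}$$

It has all the properties listed in Section II, with $U(t)=2t$ and $D(t)=2\log(1+t)$. So it succeeds with frequency one however slowly $\varepsilon_k$ decreases to zero. Proposition 1 becomes

$$M_\delta(N)\le\frac\tau b\sum_{k<N}\varepsilon_k\log(1+A/\varepsilon_k)+O(1).$$

For a small constant parameter the long-run proportion of misses is thus $O(\varepsilon\log(1/\varepsilon))$.

No penalty in our class has a better order on any screened problem. Indeed $D(t)\ge\log t$ by (7), and the growth assumption gives $U(t)=O(t)$ as $t\to\infty$. So for small $\varepsilon$ the lower bound in (16) is at least a positive multiple of $\varepsilon\log(1/\varepsilon)$.

## IV. Computational Limitations

In this section $\phi$ is the quadratic-reciprocal penalty (4) and the parameter $\varepsilon$ is constant. Some runs can then be computed exactly, because of the identities

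$$\phi'(1/\varepsilon)=Q,\qquad\phi'(-2/\varepsilon)=Q^{-2},\qquad\text{where } Q=1+2/\varepsilon. \tag{21}$$

Note also that $\varepsilon\phi(1/\varepsilon)=1+1/\varepsilon$ lies strictly between $Q/2$ and $Q$.

As an example, let $h(x)=(3x-x^3)/2$ and

$$f(x)=2(x^2-1)^2-h(x),\qquad g(x)=2(x^2-1)^2+[3h(x)-1]/2 .$$

We have $|h(x)-1|\le(x^2-1)^2$ for $x\ge0$, and $h$ is odd. So on each half-line $\pm x\ge0$, both $f$ and $g$ are uniquely minimized at $\pm1$, and only these two points can minimize (2). The values of $(f,g)$ are $(1,-2)$ at the solution $x=-1$ and $(-1,1)$ at $x=1$. For $\lambda^0=1$ and every $\varepsilon\le1$, comparing the two values of (2) gives the cycle

$$x^k=-1,\ 1,\ 1,\ -1,\ 1,\ 1,\dots,\qquad\lambda^k=1,\ Q^{-2},\ Q^{-1},\ 1,\ Q^{-2},\ Q^{-1},\dots$$

With several constraints one might hope for an effective formula for the frequency, in place of the two bounds (16). There is none.

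**Proposition 6:** From any two-counter machine one can compute a screened problem in one variable, with rational polynomial data and a unique solution $x^*$, together with rational $\lambda^0>0$ and $\bar\varepsilon>0$, such that the following hold for penalty (4) and every constant $\varepsilon\le\bar\varepsilon$.

(a) If the machine halts from empty counters, then eventually $x^k=x^*$ at every third iteration, and the other iterates violate a constraint by 1.

(b) If it does not halt, then every $x^k$ with $k\ge1$ violates a constraint by 1.

Consequently no algorithm can distinguish frequency $1/3$ from frequency $0$.

**Proof:** We first make the algorithm play a game on integer vectors. Let $v^1,\dots,v^\ell\in\{-1,0,2\}^m$ be an ordered list in which $v^\ell=(2,\dots,2)$ and every other vector has an entry $-1$. At a nonnegative integer vector $\nu$, call $v$ *admissible* if $\nu_i\ge1$ whenever $v_i=-1$, and also $\nu_1\ge2$ if $v_1=-1$. The game starts at $\nu=0$ and repeatedly adds the first admissible vector in the list.

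Choose rational polynomials with

$$f(j)=2mj,\qquad g_i(j)=-v_i^j,\qquad j=1,\dots,\ell,$$

such that each of them is larger at $x$ than at $j$ whenever $x\ne j$ and $j$ is a nearest node to $x$.

To construct them, take the Hermite interpolant $H$ of degree less than $2\ell$ with the prescribed values and zero derivatives at the nodes, and add $\Gamma\pi(x)^2$, where $\pi(x)=\prod_j(x-j)$. The ratio $[H(x)-H(j)]/\pi(x)^2$ is bounded on the set of points having $j$ as a nearest node. So every large $\Gamma$ works, and a positive integer $\Gamma$ can be found by trial, since sign conditions on polynomials in one variable are decidable.

Only nodes can then minimize (2). A feasible point must have $\ell$ as its nearest node, so $x^*=\ell$ is the unique solution, and it is strictly feasible. Thus (A1) and (A2) hold, and the problem is screened.

Put $\Lambda=4m\ell$, $\lambda^0=(\Lambda,1,\dots,1)$ and $\bar\varepsilon=1/\Lambda$. Suppose that $\lambda_i^k=\lambda_i^0Q^{-\nu_i}$ for all $i$, where $\nu\ge0$. Consider the $i$th penalty term of (2) at node $j$.

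- If $v_i^j\ge0$, it lies in $(-1,0]$.
- If $v_i^j=-1$, it equals $\lambda_i^0Q^{-\nu_i}(1+1/\varepsilon)$. This lies in $(0,1)$ if the admissibility requirement on $\nu_i$ is met, and exceeds $\Lambda/2$ otherwise.

Hence $|L_k(j)-2mj|<m$ when $v^j$ is admissible, and $L_k(j)>2m\ell+m$ when it is not. Since $v^\ell$ is always admissible, $x^k$ is the index $j$ of the first admissible vector. By (21), Step 3 replaces $\nu$ by $\nu+v^j$. By induction the algorithm plays the game.

It remains to encode the machine. Each non-halting state has either one transition, which increments a counter, or two, of which the first decrements a counter and the second is taken if that counter is zero. Halting from empty counters is undecidable [15]. By appending two clearing loops we may assume that the machine halts only with empty counters and has at least two non-halting states.

Besides coordinate 1, use one coordinate for each non-halting state, each transition and each counter, and one for a dummy transition $t_0$ into the initial state. Write $e_1,e_s,e_t,e_c$ for the unit vectors, with $e_s=0$ for the halting state, and $\mathbf 1$ for the vector of ones. For a transition $t$ from $s$ to $s'$ define:

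| Type of $t$ | $\alpha_t$ | $\beta_t$ |
|---|---|---|
| increment $c$ | $-e_s+2e_t$ | $-e_s-e_t+2e_c$ |
| decrement $c$ | $-e_s+2e_t-e_c$ | $-e_s-e_t-e_c$ |
| zero branch | $-e_s+2e_t$ | $-e_s-e_t$ |

For every transition, including $t_0$, put $\gamma_t=-e_t+2e_{s'}$. The list is

$$-\mathbf 1;\qquad-\mathbf 1+e_1+e_{t_0};\qquad\text{all }\beta_t;\qquad\text{all }\gamma_t;\qquad\text{all }\alpha_t\text{, decrements first};\qquad2\cdot\mathbf 1 .$$

If $s_0$ is the initial state, the game begins

$$0\ \to\ 2\cdot\mathbf 1\ \to\ \mathbf 1\ \to\ e_1+e_{t_0}\ \to\ e_1+2e_{s_0}.$$

Represent state $s$ with counter values $n_1,n_2$ by $e_1+2e_s+2n_1e_{c_1}+2n_2e_{c_2}$. The first two vectors of the list are inadmissible whenever some state coordinate is zero, as is the case throughout the simulation. For a non-halting state $s$ the next three moves are as follows.

1. No $\beta$ or $\gamma$ is admissible, so the game adds $\alpha_t$, where $t$ is the transition taken by the machine.
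2. Now $\nu_s=1$ and $\nu_t=2$, and a counter being decremented is still positive. The game adds $\beta_t$.
3. Now all state coordinates are zero and $\nu_t=1$. The game adds $\gamma_t$.

The result represents the next configuration of the machine. If the machine never halts, the last vector is never used again, which proves (b). If it halts, the game reaches $e_1$ and then repeats the cycle

$$e_1\ \to\ e_1+2\cdot\mathbf 1\ \to\ e_1+\mathbf 1\ \to\ e_1,$$

which proves (a). Q.E.D.

Proposition 6 concerns constant parameters, and we have not proved an analogue for $\varepsilon_k\downarrow0$. The equality constraints allowed in Section III of [1] are also not treated here.
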